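\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\cov}{{\rm cov}}
\newcommand{\Var}{{\rm Var}}

\begin{document}

\title[Centered H\"offding kernels]{Centered H\"offding kernels and \\
mixing measures on the circle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bobkov and Duggal showed that, for a probability measure $\mu$ on $[0,1)$
and a real number $c$, exactly one symmetric signed measure with marginal
$c\mu$ represents the $\mu$-covariance of smooth 1-periodic functions through
their derivatives. They also found a formula for it. This note gives a short,
self-contained proof of their theorem, based on the covariance function of
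the process $1_{\{X>x\}} - X$, where $X$ has distribution $\mu$. For densities
bounded below by a constant $\alpha > 1/2$, the same process gives a smaller
constant in their sufficient condition for positivity.
\end{abstract}

\maketitle

\section{{\bf H\"offding's formula on an interval}}

\noindent
Let $X$ be a random variable with values in $[0,1)$, with distribution $\mu$,
distribution function $F(x) = {\mathbb P}\{X \leq x\}$ and variance $\sigma^2$.
For smooth functions $u$ and $v$, one has
\begin{equation}\label{rep}
\cov(u(X),v(X)) = \iint_{[0,1)^2} u'(x)\, v'(y)\,d\lambda(x,y),
\end{equation}
where $\lambda$ may be taken to be the H\"offding measure $\lambda_\mu$,
whose density is
$$
H(x,y) = F(x \wedge y)\,(1 - F(x \vee y)) = F(x \wedge y) - F(x)F(y).
$$
Here $\wedge$ and $\vee$ stand for the minimum and the maximum.
The marginal $\Lambda_\mu$ of $\lambda_\mu$ has density
$$
h(x) = \int_0^1 H(x,y)\,dy.
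$$

For linear $u$ and $v$, the formula goes back to H\"offding \cite{H};
see Lehmann \cite{Le} for a proof and Lo \cite{Lo} for its functional forms.
Bobkov and Duggal \cite{B-D1} studied \eqref{rep} for periodic functions,
in connection with covariance identities on spheres \cite{B-D2}.
In that class many measures $\lambda$ are admissible, and they asked for
those whose marginals are proportional to $\mu$.

\section{{\bf Mixing measures with prescribed marginals}}

\noindent
We write $m$ for the Lebesgue measure on $[0,1)$ and keep the terminology
of \cite{B-D1}.

\begin{definition}
A finite signed Borel measure $\lambda$ on $[0,1)^2$ is a \emph{mixing measure}
for $\mu$ if it is invariant under $(x,y) \mapsto (y,x)$ and satisfies
\eqref{rep} whenever $u$ and $v$ are smooth and 1-periodic.
\end{definition}

``Smooth'' may be read as either $C^1$ or $C^\infty$. Our aim is a simple
proof of the main result of \cite{B-D1}, which is Theorem 5.1 there.

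\begin{theorem}[Bobkov and Duggal]\label{main}
For every Borel probability measure $\mu$ on $[0,1)$ and every $c \in \R$,
there is exactly one mixing measure with marginal $c\mu$, namely
\begin{equation}\label{BD}
\lambda = \lambda_\mu + (\sigma^2 - c)\,m \otimes m
+ c\,(\mu \otimes m + m \otimes \mu)
- (\Lambda_\mu \otimes m + m \otimes \Lambda_\mu).
\end{equation}
\end{theorem}

The idea is that the four terms in \eqref{BD} which do not involve $c$
make up a single covariance. For $x,y \in [0,1)$, put
$$
I_x = 1_{\{X > x\}}, \qquad Z_x = I_x - X, \qquad K(x,y) = \cov(Z_x,Z_y).
$$
We call $K$ the centered H\"offding kernel. As we shall see, \eqref{BD}
is the expanded form of
\begin{equation}\label{short}
\lambda = K(x,y)\,dx\,dy + c\rho, \qquad
\rho = \mu \otimes m + m \otimes \mu - m \otimes m.
\end{equation}
The first summand produces the covariance and has zero marginal. The second
produces the marginal and contributes nothing to the covariance.
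The whole proof is in Section 4, which does not depend on Section 3.

\section{{\bf Positive mixing measures}}

\noindent
The form \eqref{short} also simplifies the two applications given in
\cite{B-D1}. If $x \leq y$, then $Z_x - Z_y$ is the indicator of the event
$\{x < X \leq y\}$. Hence, for all $x,y \in [0,1)$,
\begin{equation}\label{incr}
\Var(Z_x - Z_y) = q(1-q) \leq \frac14, \qquad q = |F(x) - F(y)|.
\end{equation}
The first application is Corollary 6.1 of \cite{B-D1}.

\begin{corollary}
If $\mu = m$, the mixing measure with marginal $cm$ has density
$$
c + \frac{1}{12} - \frac12\,|x-y|\,(1 - |x-y|).
$$
It is non-negative if and only if $c \geq \frac{1}{24}$.
\end{corollary}

\begin{proof}
Here $\rho = m \otimes m$. The variable $x + Z_x$ is the fractional part of
$x - X$, so it is uniformly distributed, and $\Var(Z_x) = \frac{1}{12}$.
The formula follows from \eqref{incr} and the identity
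$2K(x,y) = \Var(Z_x) + \Var(Z_y) - \Var(Z_x - Z_y)$.
The density is continuous, and its minimum is $c - \frac{1}{24}$.
\end{proof}

\begin{corollary}
If $\mu$ has a density $p \geq \alpha$ on $(0,1)$, where $\alpha > \frac12$,
then the mixing measure with marginal $c\mu$ is non-negative whenever
$$
c \geq \frac{1}{16\,(2\alpha - 1)}.
$$
\end{corollary}

\begin{proof}
By \eqref{incr}, $4K(x,y) = \Var(Z_x + Z_y) - \Var(Z_x - Z_y) \geq -\frac14$.
So the density of the measure \eqref{short} satisfies
\[
K(x,y) + c\,(p(x) + p(y) - 1) \geq -\frac{1}{16} + c\,(2\alpha - 1) \geq 0.
\qedhere
\]
\end{proof}

Corollary 7.1 of \cite{B-D1} has $\sigma - \sigma^2$ in place of $\frac{1}{16}$.
The new constant is always smaller: the hypothesis gives
$\frac{1}{24} < \frac{\alpha}{12} \leq \sigma^2 \leq \frac14$, so that
$\frac15 < \sigma \leq \frac12$ and $\sigma - \sigma^2 > \frac{4}{25}$.

\section{{\bf Proof of Theorem \ref{main}}}

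\noindent
The processes $I_x$ and $Z_x$ are bounded and jointly measurable, so Fubini's
theorem allows us to interchange covariances and integrals.

\medskip
{\bf Step 1: Existence.} Let $u$ and $v$ be 1-periodic and of class $C^1$.
We have $\int_0^1 I_x\,dx = X$ and $\int_0^1 u'(x)\,dx = 0$. Therefore
\begin{equation}\label{key}
\int_0^1 Z_x\,dx = 0, \qquad
\int_0^1 u'(x)\, Z_x\,dx = \int_0^X u'(x)\,dx = u(X) - u(0),
\end{equation}
and likewise for $v$. Taking covariances, we get
$$
\int_0^1 K(x,y)\,dx = 0, \qquad
\int_0^1\!\! \int_0^1 u'(x)\, v'(y)\,K(x,y)\,dx\,dy = \cov(u(X),v(X)).
$$
Since $K$ is symmetric, $K(x,y)\,dx\,dy$ is a mixing measure with zero marginal.
The measure $\rho$ is symmetric and has marginal $\mu + m - m = \mu$.
It integrates $u'(x)v'(y)$ to zero, because each of its terms has
a factor $m$. Thus \eqref{short} is a mixing measure with marginal $c\mu$.

\medskip
{\bf Step 2: The formula.} We have
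$\cov(I_x,I_y) = \cov(1 - I_x, 1 - I_y) = H(x,y)$, and integration in $y$ gives
$\cov(I_x,X) = h(x)$. Hence
$$
K(x,y) = \cov(I_x - X, I_y - X) = H(x,y) - h(x) - h(y) + \sigma^2,
$$
which shows that \eqref{short} and \eqref{BD} are the same measure.

\medskip
{\bf Step 3: Uniqueness.} Let $\nu$ be the difference of two mixing measures
with marginal $c\mu$. Then
$$
\iint_{[0,1)^2} e^{2\pi i kx}\, e^{2\pi i ly}\,d\nu(x,y) = 0
\qquad \text{for all } k,l \in \Z.
$$
If $kl = 0$, this holds because both marginals of $\nu$ vanish.
If $kl \neq 0$, both exponentials are derivatives of 1-periodic
$C^\infty$ functions, and it follows from \eqref{rep} applied to their real
and imaginary parts. Now regard $\nu$ as a measure on the torus $(\R/\Z)^2$.
Trigonometric polynomials are uniformly dense in the continuous functions
there, so $\nu = 0$.
\qed

\bigskip
{\bf Remarks.} The only earlier proof known to us is that of Bobkov and Duggal
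\cite[Sections 8--10]{B-D1}. It starts from the generalized H\"offding formula,
classifies all measures satisfying \eqref{rep} for periodic functions
(Lemma 8.1 there), selects the symmetric ones, and then solves the marginal
constraint for an unknown measure and auxiliary constants.
The proof above replaces H\"offding's formula by the two identities
\eqref{key}. It needs no classification and has no equation to solve.

The classification can instead be read off from the proof. Let $\lambda$
be any finite signed measure, symmetric or not, which satisfies \eqref{rep}
for smooth 1-periodic functions. If its marginals are $\lambda_1, \lambda_2$
and its total mass is $t$, then
$$
\lambda = K(x,y)\,dx\,dy + \lambda_1 \otimes m + m \otimes \lambda_2
- t\, m \otimes m.
$$
Indeed, the two sides satisfy \eqref{rep} for these functions and have
the same marginals, which is all that Step 3 uses.

The individual ingredients are not new. Integrating covariances of indicators
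is the classical way to prove H\"offding's formula, cf.\ \cite{Le}.
The second identity in \eqref{key} is a form of the first-order
Euler--Maclaurin formula. For $\mu = m$, the process $Z_x$ is, up to sign and
a non-random term, Watson's centered empirical process \cite{W} for one
observation, and $K$ is Watson's kernel. In \cite[Section 8]{B-D1},
centering is applied to the test functions, and it is observed that
product measures with a factor $m$ do not affect the periodic identity.
It is also noted there, to explain non-uniqueness, that this identity fixes only
the Fourier coefficients with $kl \neq 0$. Step 3 adds that the marginals
fix the remaining ones.

\end{document}
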